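# Accelerated dual decomposition for higher-order MAP relaxations in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated dual decomposition solves linear programming relaxations of the MAP problem in $O(1/\epsilon)$ iterations. The constant in this bound grows polynomially with the model, which matters most for the large, tight relaxations in which slaves agree on pairs or larger sets of variables. We give a deterministic algorithm for every decomposition into clusters of at most $k$ variables, with any graph, any numbers of labels and any overlaps. For nonnegative potentials and a relaxation of size $N$, it returns feasible primal and dual solutions with relative gap $\epsilon$ after $\epsilon^{-1}\log^{O(k)}(N/\epsilon)$ iterations of nearly linear cost. Every fixed level of the Sherali–Adams hierarchy can therefore be approximated in nearly linear time and polylogarithmic parallel depth. We also show that the exponent of the logarithm in the depth must grow linearly with $k$, even for pairwise potentials, unless every polynomial-time problem can be solved in space $n^\gamma$ for every $\gamma>0$.

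## 1. Introduction

Finding the most probable assignment of a Markov random field (MRF) is NP-hard, and a standard response is to solve a linear programming relaxation. Dual decomposition does so by splitting the model into tractable slaves and adjusting multipliers until the slaves agree (Komodakis et al., 2007). Jojic, Gould & Koller (2010) smoothed the slaves and reduced the number of iterations from $O(1/\epsilon^2)$ to $O(1/\epsilon)$, while keeping the slaves parallel.

Two difficulties remain. First, their slaves agree only on single variables. The resulting relaxation is often loose, and it is tightened by adding clusters that agree on pairs or larger sets (Sontag et al., 2008; Werner, 2010). Second, the $O(1/\epsilon)$ bound hides the total entropy of the slaves and the Euclidean norm of the optimal multipliers, and the available estimates of these quantities are polynomial in the size of the model. One would like to know whether a tight relaxation can be solved in a number of parallel iterations that barely depends on this size.

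We show that it can, and we determine the cost of tightening. Let $k$ be the largest cluster size and $N$ the size of the relaxation.

- **Algorithm (Theorem 5.2).** A relative primal–dual gap of $\epsilon$ is reached in $\epsilon^{-1}\log^{O(k)}(N/\epsilon)$ iterations. Degrees and label counts enter only through $\log N$, and the magnitudes of the potentials do not enter. Both solutions are exactly feasible.
- **Hardness (Theorem 6.1).** Approximating the level-$k$ relaxation of a pairwise MRF within $1/k^2$ is as hard as evaluating an arbitrary circuit with $(\log N)^{\Omega(k)}$ gates. Under the assumption stated in the abstract, the parallel depth of the problem at this accuracy is thus $(\log N)^{\Theta(k)}$.

Both results come from measuring disagreement between slaves by what a decision tree of depth $k$ can expose. Disagreement that is small in this sense can be repaired cheaply. The algorithm learns a price for each agreement constraint, and these prices replace the single Lipschitz constant of the smoothing approach. Conversely, a decision tree of depth $k$ is enough to locate an error in a long computation.

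## 2. Related Work

Jojic et al. (2010) build on the smoothing of Nesterov (2005), and they suggest that other proximal terms might give better or adaptive Lipschitz constants. Savchynskyy et al. (2011), Meshi et al. (2012) and Lee et al. (2020) make the dependence on the model explicit for relaxations with single-variable agreement. Průša & Werner (2015) show that solving even the pairwise relaxation exactly is as hard as general linear programming.

Polylogarithmic iteration counts are known for packing and covering programs (Luby & Nisan, 1993), recently with rate $1/\epsilon$ (Diakonikolas & Kornowski, 2026), and for box–simplex games (Sherman, 2017). These methods handle constraint violations measured in an $\ell_1$ or $\ell_\infty$ norm. A weighted $\ell_1$ norm suits single-variable agreement. Our contribution concerns larger overlaps, for which we know of no earlier nearly linear bound with unrestricted labels and degrees.

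The no-signaling value of a $k$-prover game is an instance of the relaxations studied here. Ito (2010) approximates it in polylogarithmic depth for two provers. For $k$ provers, Holden & Kalai (2020) distinguish value $1-2^{-\Theta(k^2)}$ from value $2^{-\Theta(k^2)}$. Their conversion of sub-no-signaling strategies into no-signaling ones is the closest precursor of Proposition 4.1. It loses a factor depending on $k$, whereas our loss vanishes with the disagreement. Hardness is known when the number of provers is polylogarithmic in the running time being verified (Kalai et al., 2014; 2016), and Chiesa et al. (2019) study no-signaling proofs of exponential length. In Theorem 6.1 the level is fixed and the instance has subexponential size.

We borrow several techniques. The repair step uses the parametrization of Collins & Gisin (2004), within a penalize-then-round scheme like that of Gutoski & Wu (2013). The iteration uses optimistic gradients (Rakhlin & Sridharan, 2013) and the fact that increasing a step size yields negative regret (Agarwal et al., 2017). Prices are composed along a tree as in counterfactual regret minimization (Zinkevich et al., 2007). The hardness proof combines the search of Feige & Kilian (1997), the sum-check protocol (Lund et al., 1992) and matching-vector codes (Efremenko, 2009).

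## 3. Background

### 3.1. Markov Random Fields

Let $z_1,\dots,z_n$ take values in finite sets $\mathcal Z_i$, and write $\mathcal Z_S=\prod_{i\in S}\mathcal Z_i$. Each *cluster* $c$ has a scope $S_c$ and a potential $\phi_c:\mathcal Z_{S_c}\to[0,\infty)$, given as a table. The MAP problem is to maximize $\sum_c\phi_c(z_{S_c})$. Clusters added only for tightening have zero potential. Put

$$k=\max_c|S_c|\ge1,\qquad N=\sum_c\sum_{S\subseteq S_c}|\mathcal Z_S|.$$

Then $N\ge 2^k$, and $N$ is at most $2^k$ times the total table size. Arbitrary finite potentials become nonnegative after subtracting their minima. Relative error $\epsilon$ then implies additive error at most $\epsilon\sum_c(\max\phi_c-\min\phi_c)$.

### 3.2. Lagrangian relaxation

A *decomposition* specifies which marginals must agree. It is an equivalence relation on the pairs $(c,S)$ with $S\subseteq S_c$, and its classes are called *faces*. Equivalent pairs have the same $S$, and all pairs $(c,\emptyset)$ are equivalent. If $(c,S)\sim(c',S)$, then $(c,R)\sim(c',R)$ for every $R\subseteq S$. A face $f$ therefore has a scope $S_f$ and a subface $f|R$ for every $R\subseteq S_f$.

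The relaxation optimizes over distributions $\mu_c$ on $\mathcal Z_{S_c}$:

$$\begin{array}{ll}\text{maximize}&\sum_c\langle\mu_c,\phi_c\rangle\\ \text{subject to}&\mu_c,\mu_{c'}\text{ have equal marginals on }S\text{ whenever }(c,S)\sim(c',S).\end{array}\tag{LP}$$

We call its value OPT. The Lagrangian dual is

$$\begin{array}{ll}\text{minimize}&m(\nu)=\sum_c\max_a\Big[\phi_c(a)+\sum_{S\subseteq S_c}\nu^{c,S}(a_S)\Big]\\ \text{subject to}&\sum_{(c,S)\in f}\nu^{c,S}=0\quad\text{for every face }f.\end{array}\tag{LR}$$

Sharing only single variables gives the master problem of Jojic et al. Taking all sets of at most $k$ variables as clusters and sharing everything gives the *level-$k$ relaxation* of Sherali & Adams (1990). Large slaves of treewidth below $k$, such as trees and cycles, are also covered. Replace such a slave by the bags of a junction tree and let adjacent bags share their separator. This leaves the relaxation unchanged, provided each set shared with another slave lies in a bag.

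We work with a sparse form of (LP). A *cell* $\alpha=(f,a)$ is a face with an assignment $a\in\mathcal Z_{S_f}$. Its size is $|\alpha|=|S_f|$, and $\emptyset$ denotes the cell of size zero. A *link* $e=(\alpha,f')$ consists of a cell $\alpha=(f,a)$ and a face $f'$ with one more variable such that $f'|S_f=f$. Its children $\mathrm{ch}(e)$ are the cells of $f'$ that extend $a$. Let $\mathrm{out}(\alpha)$ be the set of links starting at $\alpha$, and $\mathrm{in}(\alpha)$ the set of links with child $\alpha$. There are at most $N$ cells, $|\mathrm{out}(\alpha)|\le N$, and $|\mathrm{in}(\alpha)|=|\alpha|$.

For a vector $x$ on cells, define

$$(Mx)_e=x(\alpha)-\sum_{\beta\in\mathrm{ch}(e)}x(\beta),\qquad (Hx)_e=x(\alpha)+\sum_{\beta\in\mathrm{ch}(e)}x(\beta)\qquad(e\in\mathrm{out}(\alpha)).$$

Each matrix has at most $2kN$ nonzero entries. Let $\theta(f,a)$ be the sum of $\phi_c(a)$ over the clusters with $(c,S_c)\in f$. Then (LP) is the problem of maximizing $\theta\cdot x$ over *feasible* $x$, meaning $x\ge0$, $x(\emptyset)=1$ and $Mx=0$. Multipliers $y$ on the links give reparametrized potentials and a bound:

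$$\theta^y=\theta-M^\top y,\qquad D(y)=\sum_f\max_a\theta^y(f,a).$$

**Proposition 3.1.** *From any $y$ one can compute, in $O(kN)$ operations, a feasible $\nu$ with $\mathrm{OPT}\le m(\nu)\le D(y)$.*

All proofs are in Appendix A. Inequalities between vectors are coordinatewise, and $\Delta a_t$ means $a_t-a_{t-1}$.

## 4. Accelerated optimization

Section 4.1 introduces a norm for disagreement and prices that track it. Section 4.2 gives an update rule for a single coordinate. Section 4.3 applies this rule to all beliefs and multipliers at once.

### 4.1. Measuring and pricing disagreement

For a vector $v$ on links, define

$$V_v(\alpha)=\max_{e\in\mathrm{out}(\alpha)}\Big[|v_e|+\sum_{\beta\in\mathrm{ch}(e)}V_v(\beta)\Big],\qquad\|v\|=V_v(\emptyset),$$

where an empty maximum is zero. This *tree norm* is the largest total of $|v|$ over the nodes of a decision tree that chooses each variable after seeing the labels of the earlier ones. For feasible $x$, induction gives $V_{Hx}(\alpha)\le2(k-|\alpha|)x(\alpha)$, so

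$$\|Hx\|\le2k.\tag{1}$$

The cost of repairing disagreement in this norm depends only on $k$.

**Proposition 4.1.** *Let $\Gamma=(6k)^k$. Given $x\ge0$ with $x(\emptyset)=1$, one can compute, in $2^{O(k)}N$ operations and depth $O(k\log N)$, a feasible $\hat x$ with*

$$\hat x\ \ge\ \frac{x}{1+\Gamma\|Mx\|}.$$

The gradient of the tree norm can change abruptly, so we replace it by prices that only increase. Suppose vectors $0<Y_0\le\dots\le Y_T$ on the links arrive one at a time. Set

$$q=\lceil\log_2N\rceil,\qquad\kappa=3+2q\big(10kq+\lceil\log_2T\rceil\big),$$

and start from $Y_{-1}=h_{-1}=0$, $v_{-1}=0$ and $p_{-1}=1/N$. When $Y_t$ arrives, visit the cells $\alpha$ in order of decreasing size and compute, for $e\in\mathrm{out}(\alpha)$,

$$\begin{aligned}h_t(e)&=Y_t(e)+\sum_{\beta\in\mathrm{ch}(e)}v_t(\beta),&s_t(e)&=\frac{2h_t(e)^q}{\sum_{e'\in\mathrm{out}(\alpha)}h_t(e')^q},\\ v_t(\alpha)&=v_{t-1}(\alpha)+\sum_{e\in\mathrm{out}(\alpha)}s_t(e)\Delta h_t(e),\qquad&p_t(e)&=\max\{p_{t-1}(e),s_t(e)\}.\end{aligned}\tag{2}$$

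Then visit them in order of increasing size and compute the *prices* $\pi_t$:

$$w_t(\emptyset)=1,\qquad w_t(\alpha)=\sum_{e\in\mathrm{in}(\alpha)}\pi_t(e)\quad(\alpha\ne\emptyset),\qquad\pi_t(e)=w_t(\alpha)p_t(e)\quad(e\in\mathrm{out}(\alpha)).\tag{3}$$

**Proposition 4.2.** *The prices are nondecreasing in $t$, lie in $[N^{-k},N^k]$, and satisfy*

$$\sum_{t=0}^T\pi_t\cdot\Delta Y_t\ge\|Y_T\|.\tag{4}$$

*If $\max Y_T\le14TN^{k+1}\min Y_0$, then for every cell $\alpha$ and every $v\ge0$,*

$$\sum_{e\in\mathrm{out}(\alpha)}\pi_T(e)\le\kappa\, w_T(\alpha),\qquad\pi_T\cdot v\le\kappa^k\|v\|.\tag{5}$$

Thus the prices are high enough to account for all growth of the norm, and their dual norm stays polylogarithmic.

### 4.2. A coordinate update with a growing cap

Each coordinate keeps an account $W$ of its past gradients, a cap $U$ on its value, and a counter $O$. In each iteration it receives a gradient $d_t$, a scale $Z_t$ and a target $C_t$. Its value is proportional to the positive part of the account. Any part of the account above the scale overflows. The overflow raises the cap until the cap reaches the target, and otherwise goes to the counter.

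**Algorithm 1.** One step for one coordinate, with $W_0=O_0=u_0=0$.

1. Set $o_t=(W_{t-1}+d_t-Z_t)_+$ and $W_t=W_{t-1}+d_t-o_t$.
2. If $U_{t-1}<C_t$, set $U_t=U_{t-1}(1+o_t/Z_t)$ and $O_t=O_{t-1}$.
3. Otherwise set $U_t=U_{t-1}$ and $O_t=O_{t-1}+o_t$.
4. Output $u_t=U_t(W_t)_+/Z_t$.

**Proposition 4.3.** *Let $Z_t$ and $C_t$ be positive and nondecreasing, with $0<U_0\le C_1$ and $|d_t|\le Z_t$. Then*

$$0\le u_t\le U_t\le2C_t,\qquad0\le\Delta U_t\le U_{t-1}|d_t|/Z_t,\qquad0\le\Delta O_t\le|d_t|,\tag{6}$$

$$\sum_{t=1}^Td_t\le\big(1+\log_2(2C_T/U_0)\big)Z_T+O_T.\tag{7}$$

*With the conventions $u_{T+1}=0$ and $Z_0=Z_1$,*

$$\sum_{t=1}^Tu_td_t\ \ge\ \sum_{t=1}^{T+1}\frac{Z_{t-1}(\Delta u_t)^2}{2U_{t-1}}+\sum_{t=1}^T\Big(\tfrac12Z_t\Delta U_t+C_t\Delta O_t\Big).\tag{8}$$

The first sum on the right of (8) will cancel the error of predicting gradients, which gives the rate $1/\epsilon$. The second will pay for the growth of the caps and counters at the prices of Section 4.1.

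### 4.3. Accelerated dual decomposition

We use one coordinate $x(\alpha)$ for each nonempty cell and two coordinates $y^+(e),y^-(e)$ for each link. We put $y=y^+-y^-$ and fix $x(\emptyset)=U(\emptyset)=1$. The gradient $g$ has entry $\theta^y(\alpha)$ at $x(\alpha)$ and entry $\pm(Mx)_e$ at $y^\pm(e)$. We write $HU$ for $H$ applied to the caps of the cells, and $O^\pm$ for the counters of $y^\pm$.

**Algorithm 2.** Dual decomposition with learned prices, for $T$ iterations.

1. Set $\Lambda=14\kappa^k$ and $\delta=12\Lambda\kappa/T$. Start every coordinate at zero with cap $N^{-k}$. Let $g_{-1}=g_0$ be the gradient there. Compute $\pi_0$ from $Y_0=\Lambda HU_0$.
2. For $t=1,\dots,T$:
   - Give $x(\alpha)$ the scale $Z_t=12\Lambda(\theta+H^\top\pi_{t-1})(\alpha)$ and the target $1$.
   - Give $y^\pm(e)$ the scale $Z_t=6(HU_{t-1})_e$ and the target $\pi_{t-1}(e)$.
   - Apply Algorithm 1 to every coordinate with $d_t=2g_{t-1}-g_{t-2}$. Evaluate the gradient $g_t$ at the new point.
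   - Compute $\pi_t$ by (2) and (3) from $Y_t=O_t^++O_t^-+\Lambda HU_t$.
3. Let $\bar x,\bar y$ be the averages of iterates $1,\dots,T$. Return the repair $\hat x$ of $\bar x$ from Proposition 4.1, and
$$\hat y(e)=\frac{\bar y(e)-\delta(3\kappa)^{k-1-|\alpha|}\pi_T(e)}{1-\delta}\qquad(e\in\mathrm{out}(\alpha)).$$

An iteration passes a constant number of messages along each link, including the links at the empty cell, which plays the part of the master. It takes $O(kN\log N)$ arithmetic operations and comparisons, in parallel depth $O(k\log N)$. The iterations store $O(kN)$ numbers.

## 5. Convergence guarantees

The first guarantee compares the dual bound with the primal objective, penalized by the tree norm.

**Proposition 5.1.** *If $\delta<1$, Algorithm 2 satisfies*

$$(1-\delta)D(\hat y)\ \le\ \theta\cdot\bar x-\tfrac12\|M\bar x\|+(4\kappa)^k\delta.$$

The penalty covers the cost of repair once $\theta$ is scaled so that $\mathrm{OPT}\le1/(2\Gamma)$. We try $O(\log N)$ scalings in parallel and keep the best primal and dual solutions.

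**Theorem 5.2.** *For every decomposition with nonnegative potentials and every $\epsilon\in(0,1)$, this procedure returns $\mu$ feasible for (LP) and $\nu$ feasible for (LR) with*

$$\sum_c\langle\mu_c,\phi_c\rangle\ \ge\ (1-\epsilon)\,m(\nu),$$

*provided $T\ge840(24k)^k\kappa^{2k+1}/\epsilon$. With a suitable $T$, the total number of operations and the parallel depth are respectively*

$$\frac N\epsilon\Big(\log_2\frac{2N}\epsilon\Big)^{O(k)}\qquad\text{and}\qquad\frac1\epsilon\Big(\log_2\frac{2N}\epsilon\Big)^{O(k)}.$$

*For fixed $k$, it suffices to take $T=O(\epsilon^{-1}\log^{4k+2}(N/\epsilon))$.*

The constants in $O(k)$ are absolute. For $\epsilon\ge1/\mathrm{poly}(N)$, the work is therefore $N^{1+o(1)}/\epsilon$ whenever $k=o(\log N/\log\log N)$.

## 6. Dependence on the cluster size

Each additional variable per cluster multiplies our bound by a power of $\log N$. The next theorem shows that the relaxation itself gains computational power at this rate.

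**Theorem 6.1.** *Fix $k\ge122$ and let $r=\lfloor k/122\rfloor$. There is a reduction, computable in space $s^{2/r+o(1)}$, from a Boolean circuit of size $s$ with a given input to a pairwise MRF with nonnegative rational potentials of $O(\log N)$ bits. The level-$k$ relaxation of this MRF has $\log N\le s^{2/r+o(1)}$, and:*

- *if the circuit outputs 1, the MAP value and OPT both equal $1$;*
- *if the circuit outputs 0, then $\mathrm{OPT}<1-1/k^2$.*

The MRF stores an encoding of the wire values, and its potentials reward random checks of that encoding. The soundness proof reads the beliefs with a decision tree and searches for the first wrong wire. Each step of the search reads six variables and shortens the range by a factor $s^{1/r}$.

**Corollary 6.2.** *Suppose that, for each $k$, the level-$k$ value can be approximated to relative error $1/(3k^2)$ in space $O((\log N)^{e(k)})$. Then $e(k)=\Omega(k)$, unless $\mathrm P\subseteq\mathrm{SPACE}(n^\gamma)$ for every $\gamma>0$. The same holds for the depth of uniform parallel algorithms using rational arithmetic and comparisons.*

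For comparison, the best space bound we know for evaluating a general circuit is $\sqrt s$ up to logarithmic factors (Williams, 2025).

## 7. Discussion

The accelerated rate of dual decomposition extends to every relaxation with bounded clusters, with only polylogarithmic dependence on the model. The adaptive Lipschitz constants suggested by Jojic et al. take a concrete form here: each belief has its own scale, determined by the history of the disagreements. At fixed accuracy, the parallel cost of level $k$ is $(\log N)^{\Theta(k)}$, with the lower bound conditional as in Corollary 6.2.

Our constants are large and we report no experiments. The constants in the upper and lower exponents do not match, and we do not prove that the factor $1/\epsilon$ is optimal. The theorem does not cover infinite penalties, or slaves of large treewidth that are available only through a sum-product oracle. For such slaves the missing ingredient is an analogue of Proposition 4.1.

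## A. Proofs

**Proof of Proposition 3.1.** Give each face $f$ an owner, a cluster $c$ with $(c,S_f)\in f$. Let $\psi_c$ be the sum of the functions $\theta^y(f,\cdot)$ over the faces owned by $c$.

One passes from $(\phi_c)$ to $(\psi_c)$ by two kinds of transfer. Each $\phi_c$ moves from $c$ to the owner of the face containing $(c,S_c)$. Each function $y((f,\cdot),f')$ moves from the owner of $f$ to the owner of $f'$. Every transfer moves a function on one face between two clusters that contain that face. Recording the transfers therefore gives a feasible $\nu$ with $m(\nu)=\sum_c\max\psi_c\le D(y)$. Weak duality gives $\mathrm{OPT}\le m(\nu)$. ∎

**Proof of Proposition 4.1.** Put $V=V_{Mx}$, $\eta=1/(3k)$ and

$$x'(\alpha)=x(\alpha)+\Gamma\eta^{|\alpha|}V(\alpha).$$

Add a label $\bot$ to every variable. Fix a face $f$ with scope $S$, a set $A\subseteq S$ and an assignment $a\in\mathcal Z_A$, and let $\alpha=(f|A,a)$. For $A\subseteq R\subseteq S$ and a vector $u$ on cells, let $u[R]$ be the sum of $u$ over the cells of $f|R$ that extend $a$. Define

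$$P_f(a,\bot_{S\setminus A})=\sum_{A\subseteq R\subseteq S}(-1)^{|R\setminus A|}x'[R].$$

*Consistency.* Let $i\in S\setminus A$. Summing $P_f$ over the ordinary labels of $i$, with the other labels as above, gives $-\sum_{R\ni i}(-1)^{|R\setminus A|}x'[R]$. Adding the entry in which $i$ has label $\bot$ leaves only the terms with $i\notin R$. Hence marginalizing $i$ out of $P_f$ gives $P_{f|S\setminus\{i\}}$. In particular, every $P_f$ has total mass $x'(\emptyset)=1+\Gamma\|Mx\|$.

*Nonnegativity.* If $A=S$, the entry is $x'(\alpha)\ge x(\alpha)$. Otherwise fix $i\in S\setminus A$. Summing the defining inequality of $V$ over cells gives, for any $j\in S\setminus R$,

$$\big|x[R]-x[R\cup\{j\}]\big|+V[R\cup\{j\}]\le V[R].$$

In particular $V[R]\le V(\alpha)$ for all $R$. Pairing $R$ with $R\cup\{i\}$ shows that $x$ contributes at least $-2^{k-1}V(\alpha)$ to the entry. The term added to $x$ contributes at least

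$$\Gamma\eta^{|A|}\big(2-(1+\eta)^k\big)V(\alpha)\ge\tfrac12\Gamma\eta^kV(\alpha)=2^{k-1}V(\alpha).$$

So $P_f\ge0$.

Now merge $\bot$ into one fixed ordinary label of each variable and divide by the total mass. The result $\hat x$ is feasible and dominates $x/(1+\Gamma\|Mx\|)$. Each face involves at most $3^k$ pairs $(A,R)$, which gives the stated cost. ∎

**Proof of Proposition 4.2.** Induction from large cells to small ones shows that $h_t$ and $v_t$ are nondecreasing. The $p_t$ are nondecreasing and lie in $[1/N,2]$. Hence $\pi_t$ is nondecreasing and lies between $N^{-k}$ and $(2k)^k\le N^k$.

Fix $\alpha$ with $\mathrm{out}(\alpha)\neq\emptyset$, and regard $h_t$ as a vector on $\mathrm{out}(\alpha)$. Hölder's inequality gives

$$\|h_t\|_q^q\le N^{1/(q+1)}\|h_t\|_{q+1}^q\le2\|h_t\|_{q+1}^q.$$

So $s_t$ dominates the gradient of the $\ell_{q+1}$ norm at $h_t$. By convexity, $\Delta v_t(\alpha)\ge\|h_t\|_{q+1}-\|h_{t-1}\|_{q+1}$. Therefore $v_T(\alpha)\ge\max_eh_T(e)$, and by induction $v_T(\emptyset)\ge\|Y_T\|$. We also have

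$$\Delta v_t(\alpha)\le\sum_{e\in\mathrm{out}(\alpha)}p_t(e)\Big(\Delta Y_t(e)+\sum_{\beta\in\mathrm{ch}(e)}\Delta v_t(\beta)\Big).$$

Multiply by $w_t(\alpha)$ and sum over $\alpha$. The terms $w_t(\beta)\Delta v_t(\beta)$ with $\beta\ne\emptyset$ cancel, leaving $\Delta v_t(\emptyset)\le\pi_t\cdot\Delta Y_t$. Summing over $t$ proves (4).

For (5), note that $v_T(\beta)\le2\sum_{e\in\mathrm{out}(\beta)}h_T(e)$. It follows that $\max h_T\le(3N^2)^k\max Y_T$. Since $h_0\ge Y_0$, the hypothesis gives $\max h_T/\min h_0\le TN^{10k}$.

Put $E_t=\sum_{e\in\mathrm{out}(\alpha)}h_t(e)^q$. Since $E_t$ is nondecreasing, $\max_ts_t(e)\le2\sum_{t=0}^T\Delta(h_t(e)^q)/E_t$. Consequently

$$\sum_{e\in\mathrm{out}(\alpha)}p_T(e)\le1+2\sum_{t=0}^T\frac{\Delta E_t}{E_t}\le3+2\ln\frac{E_T}{E_0}\le\kappa.$$

This is the first part of (5). For the second, define

$$F(\alpha)=\sum_{e\in\mathrm{out}(\alpha)}p_T(e)\Big(v_e+\sum_{\beta\in\mathrm{ch}(e)}F(\beta)\Big).$$

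The cancellation above gives $F(\emptyset)=\pi_T\cdot v$, and induction gives $F(\alpha)\le\kappa^{k-|\alpha|}V_v(\alpha)$. ∎

**Proof of Proposition 4.3.** We always have $W_t\le Z_t$. Hence $o_t\le|d_t|\le Z_t$, and (6) follows.

Next, $\sum_td_t=W_T+\sum_to_t$. In a step that raises the cap, $o_t/Z_t\le\log_2(1+o_t/Z_t)=\log_2(U_t/U_{t-1})$. The overflows of all other steps sum to $O_T$. This proves (7).

For (8), put $\lambda_t=Z_t/U_t$. Then $u_tW_t=\lambda_tu_t^2$ and $W_{t-1}\le\lambda_{t-1}u_{t-1}$. Using $d_t=W_t-W_{t-1}+o_t$, we get

$$u_td_t\ge\tfrac12\lambda_tu_t^2-\tfrac12\lambda_{t-1}u_{t-1}^2+\tfrac12\lambda_{t-1}(\Delta u_t)^2+R_t,\qquad R_t=\tfrac12(\lambda_t-\lambda_{t-1})u_t^2+u_to_t.$$

Whenever $o_t>0$ we have $u_t=U_t$. If the cap does not change, then $\lambda_t\ge\lambda_{t-1}$ and $R_t\ge C_t\Delta O_t$. If it grows, then $\Delta O_t=0$ and

$$R_t\ge\tfrac12Z_tU_t^2\Big(\frac1{U_t}-\frac1{U_{t-1}}\Big)+U_to_t=\tfrac12U_to_t\ge\tfrac12Z_t\Delta U_t.$$

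Sum over $t$. The remaining term $\frac12\lambda_Tu_T^2$ is the term $t=T+1$ of (8). ∎

**Proof of Proposition 5.1.** Stack the coordinates into a vector $u$. The gradient has the form $g(u)=g_0+Bu$ with $B$ skew-symmetric, and

$$u\cdot g(u)=\theta\cdot x-\theta^y(\emptyset).\tag{9}$$

Write $|B|$ for the entrywise absolute value of $B$.

*Step 1: the hypotheses hold.* Let $G_t=|g_0|+|B|U_{t-1}$, and assume (6) for the earlier iterations. Then $|d_t|\le3G_t$. On link coordinates, $G_t=HU_{t-1}=Z_t/6$. The caps of $y^\pm$ are at most $2\pi_{t-1}$, so on cell coordinates

$$G_t\le\theta+4H^\top\pi_{t-1}\le Z_t/(3\Lambda).$$

Thus $Z_t\ge6G_t$ everywhere. The scales and targets are positive and nondecreasing, and $U_0\le C_1$. By induction, Proposition 4.3 applies throughout.

On cells, (6) gives $U_t\le2$ and $\Delta U_t\le U_{t-1}/\Lambda$. On links it gives $\Delta O_t^\pm\le3HU_{t-1}$. Hence for $t\ge1$,

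$$0\le\Delta Y_t\le7HU_{t-1}\le\frac{Y_T}{2\kappa^k}.\tag{10}$$

Also $HU_t\le2N$, so $Y_T\le12NT+2N\Lambda\le14\Lambda NT$, while $Y_0\ge\Lambda N^{-k}$. All of Proposition 4.2 therefore applies. The initial caps of the cells are dominated by the uniform beliefs, so (1) gives $\|Y_0\|\le2k\Lambda$.

*Step 2: the prediction errors cancel.* We have $d_t=g_t-\Delta g_t+\Delta g_{t-1}$ and $\Delta g_0=0$. With $u_{T+1}=0$, summation by parts gives

$$\sum_{t=1}^Tu_t\cdot d_t=\sum_{t=1}^Tu_t\cdot g_t+\sum_{t=1}^T\Delta u_{t+1}\cdot B\Delta u_t.$$

Let $Q_t=\sum_jZ_{t-1}(j)\Delta u_t(j)^2/(2U_{t-1}(j))$, where $j$ runs over all coordinates. Caps at most double in a step, so $|B|U_t\le Z_t/3$ and $|B|U_t\le2Z_{t-1}/3$. Since $|B|$ is symmetric, the weighted arithmetic–geometric mean inequality gives

$$\Delta u_{t+1}\cdot B\Delta u_t\le\sum_j\frac{(|B|U_t)(j)}{2U_t(j)}\big(\Delta u_{t+1}(j)^2+\Delta u_t(j)^2\big)\le\tfrac13Q_{t+1}+\tfrac23Q_t.$$

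Now sum (8) over all coordinates. The terms $Q_t$ absorb these errors. On cells, $Z_t/2\ge\Lambda H^\top\pi_{t-1}$ and the target is $1$. On links the target is $\pi_{t-1}$. Using (9), we obtain

$$T\big(\theta\cdot\bar x-\theta^{\bar y}(\emptyset)\big)\ge\sum_{\alpha\ne\emptyset}O_T(\alpha)+\sum_{t=1}^T\pi_{t-1}\cdot\Delta Y_t.\tag{11}$$

*Step 3: the prices pay for the norm.* By (4), (5) and (10),

$$\begin{aligned}\sum_{t=1}^T\pi_{t-1}\cdot\Delta Y_t&\ge\|Y_T\|-\pi_0\cdot Y_0-\sum_{t=1}^T\Delta\pi_t\cdot\Delta Y_t\\&\ge\|Y_T\|-\kappa^k\|Y_0\|-\frac{\pi_T\cdot Y_T}{2\kappa^k}\ \ge\ \tfrac12\|Y_T\|-2k\Lambda\kappa^k.\end{aligned}\tag{12}$$

*Step 4: the averaged gradients are small.* We have $\sum_{t=1}^Tg_t=\sum_{t=1}^Td_t+\Delta g_T$ and $|\Delta g_T|\le|B|U_T\le Z_T/3$. Also $C_T/U_0\le N^{2k}$. So (7) gives $\sum_tg_t\le\kappa Z_T+O_T$. On links, since $\Lambda\ge6\kappa$, this yields $T|M\bar x|\le Y_T$. On nonempty cells it yields

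$$\theta^{\bar y}(\alpha)\le\delta\theta(\alpha)+\delta(H^\top\pi_T)(\alpha)+O_T(\alpha)/T.\tag{13}$$

Combining the link inequality with (11) and (12),

$$\theta^{\bar y}(\emptyset)+\frac1T\sum_{\alpha\ne\emptyset}O_T(\alpha)\le\theta\cdot\bar x-\tfrac12\|M\bar x\|+k\kappa^k\delta.\tag{14}$$

*Step 5: the dual bound.* Put $c_j=(3\kappa)^{k-1-j}$, and let $y'(e)=-c_{|\alpha|}\pi_T(e)$ for $e\in\mathrm{out}(\alpha)$. At a cell $\alpha$ of size $j\ge1$,

$$(M^\top y'-H^\top\pi_T)(\alpha)=(c_{j-1}-1)w_T(\alpha)-(c_j+1)\sum_{e\in\mathrm{out}(\alpha)}\pi_T(e)\ge0.$$

For $j<k$ this follows from (5). For $j=k$, the sum is empty and $c_{k-1}=1$. At the empty cell, $-(M^\top y')(\emptyset)\le3^{k-1}\kappa^k$.

By the definition of $\hat y$,

$$(1-\delta)\theta^{\hat y}=\theta^{\bar y}-\delta\theta-\delta M^\top y'.$$

By (13), the right side is at most $O_T(\alpha)/T$ at each nonempty cell. At the empty cell it is at most $\theta^{\bar y}(\emptyset)+3^{k-1}\kappa^k\delta$. Take the maximum on each face, sum over the faces, and apply (14) together with $3^{k-1}+k\le4^k$. ∎

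**Proof of Theorem 5.2.** Assume $\theta\ne0$. Every assignment gives a feasible point, so $\max\theta\le\mathrm{OPT}\le N\max\theta$. One of $O(\log N)$ scalings, spaced by factors of two, therefore has $1/(4\Gamma)\le\mathrm{OPT}\le1/(2\Gamma)$. For that scaling, Proposition 4.1 gives

$$\theta\cdot\bar x\le(1+\Gamma\|M\bar x\|)\,\theta\cdot\hat x\le\theta\cdot\hat x+\tfrac12\|M\bar x\|.$$

The condition on $T$ ensures $\delta<1$. Since $D(\hat y)\ge1/(4\Gamma)$, Proposition 5.1 gives

$$\theta\cdot\hat x\ge\big(1-5\Gamma(4\kappa)^k\delta\big)D(\hat y)=\Big(1-\frac{840(24k)^k\kappa^{2k+1}}T\Big)D(\hat y).$$

Proposition 3.1 converts $\hat y$ into $\nu$. Every scaling produces feasible solutions, so keeping the best ones preserves the guarantee.

Finally, let $\ell=\log_2(2N/\epsilon)$, so that $\ell\ge2$ and $k\le\ell$. For $T=\lceil\ell^{Ck}/\epsilon\rceil$ we have $\kappa=O(C\ell^3)$, and the condition on $T$ holds when $C$ is a large absolute constant. For fixed $k$ we have $\kappa=O(\ell^2)$, which gives the last claim. ∎

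**Proof of Theorem 6.1.** Apart from $k,r,s,N$ and the beliefs $x$, the symbols in this proof are local to it.

We use the following theorem of Barrington, Beigel & Rudich (1994). For every $m$ there is a multilinear polynomial over $\mathbb Z_6$, of degree at most $d(m)=O(\sqrt m)$, that vanishes at the origin and at no other point of $\{0,1\}^m$. Complementing variables gives, for each $w\in\{0,1\}^m$, such a polynomial $P_w$ whose only Boolean zero is $w$.

*Step 1: words.* After enlarging the circuit by a constant factor, we may assume that it has $s=b^r$ wires, with $b$ sufficiently large. Each wire $j$ is a constant or the NAND of two distinct earlier wires $j',j''$. The output is wire $s$, a NAND. Let $\sigma_j^*$ be the true wire values.

Let $\mathbb F$ be the smallest field of characteristic 7 with at least $s^3$ elements, and let $\omega\in\mathbb F$ have order 6. Identify the wires with the points of $I^r$, where $I\subset\mathbb F$ and $|I|=b$. Let $\chi_j$ be the Lagrange basis on $I^r$.

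Let $X$ be an $s\times s$ matrix of indeterminates, and let $X^\circ$ be $X$ with entry $(s',s'')$ replaced by zero. For a gate $j$, put $\sigma_j=1-X^\circ_{j'j''}$. For a constant wire, let $\sigma_j$ be that constant. Then $\sigma_s$ is identically 1. For $0\le t\le s$, define

$$f_t(u)=\sum_{j\le t}\chi_j(u)\sigma_j,\qquad f_t^*(u)=\sum_{j\le t}\chi_j(u)\sigma_j^*.$$

A *word* is a vector of $\ell=rb+2$ affine functions of $X$, padded with zeros. There are three kinds.

- The *wire word* $j$ has $\sigma_j$ in coordinate 0. All other words have zero in that coordinate.
- A *search word* is indexed by $u\in\mathbb F^r$ and an interval $[t_0,t_0+b^h]\subseteq[0,s]$ with $1\le h\le r$. It lists $f_t(u)$ at the $b+1$ equally spaced points $t$ of the interval.
- A *line word* is indexed by $t$, a wire $i$ and $v\in\mathbb F^r$. It lists the coefficients of the polynomial $\tau\mapsto f_t(i+\tau v)$, which has degree at most $rb$.

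There are $s^{O(r)}$ words. Name them by strings $w\in\{0,1\}^m$ with $m=O(r\log s)$, and write $L_w$ for the word named $w$. Let $\mathcal Q$ be the set of multilinear polynomials over $\mathbb Z_6$ in $m$ variables of degree at most $d(m)$. Then $\log|\mathcal Q|=m^{O(\sqrt m)}=s^{o(1)}$. For $q\in\mathcal Q$, put $E_q=\sum_w\omega^{q(w)}L_w$. Since $\sum_{\lambda\in\mathbb Z_6}\omega^{\lambda p}=0$ for every nonzero $p\in\mathbb Z_6$,

$$L_w=\tfrac16\,\omega^{-q(w)}\sum_{\lambda\in\mathbb Z_6}E_{q+\lambda P_w}\qquad\text{for all }q\text{ and }w.\tag{15}$$

*Step 2: the MRF.* For $q,q'\in\mathcal Q$, define an affine map into $\mathbb F^{\ell+1}$ by

$$C_{q,q'}(X)=\Big(E_q,\ \sum_{i,j}\omega^{q(i)+q'(j)}X^\circ_{ij}\Big),$$

where each wire stands for the name of its wire word. Write this map as $C_{q,q'}(0)+\sum_{p\in I^{2r}}c_{q,q'}(p)X_p$. A tilde denotes the polynomial extension from $I^{2r}$ to $\mathbb F^{2r}$ of degree below $b$ in each variable.

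The MRF has three kinds of variable.

- For each $q\in\mathcal Q$, there is a variable with label $A(q)\in\mathbb F^\ell$.
- For each $\xi\in\mathbb F^{2r}$, there is a variable with label $R(\xi)\in\mathbb F$.
- For each $(q,q',\xi_1,\dots,\xi_{h-1})$ with $1\le h\le2r$, there is a variable whose label is a vector $G_h$ of $\ell+1$ univariate polynomials of degree at most $2b$. For $h=1$, the label also contains two vectors $a,a'\in\mathbb F^\ell$.

The *test* $(q,q',\xi)$ consists of the following $2r+3$ checks, each on at most two variables:

$$a=A(q),\qquad a'=A(q'),\qquad C_{q,q'}(0)+\sum_{\zeta\in I}G_1(\zeta)=(a,\,a_0a'_0),$$

$$G_h(\xi_h)=\sum_{\zeta\in I}G_{h+1}(\zeta)\quad(1\le h<2r),\qquad G_{2r}(\xi_{2r})=\tilde c_{q,q'}(\xi)R(\xi).$$

The objective is the probability that a uniformly random check of a uniformly random test holds. It is a sum of nonnegative unary and pairwise potentials, and $\mathrm{OPT}\le1$.

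Names of variables have $s^{o(1)}$ bits, and labels have $O(rb^2\log s)$ bits. Hence $\log N\le s^{2/r+o(1)}$. Each potential entry can be computed within the same space bound by looping over tests and words.

*Step 3: completeness.* Suppose the circuit outputs 1, and substitute $X_{ij}=\sigma_i^*\sigma_j^*$. Then $X^\circ=X$ and $\sigma_j=\sigma_j^*$. Set $A(q)=E_q$, $a=A(q)$, $a'=A(q')$, $R(\xi)=\tilde X(\xi)$, and

$$G_h(\zeta)=\sum_{p\in I^{2r-h}}(\tilde c_{q,q'}\tilde X)(\xi_1,\dots,\xi_{h-1},\zeta,p).$$

Every check holds.

*Step 4: reading the beliefs.* For soundness, let $x$ be feasible at level $k$ with value at least $1-1/k^2$. We show that the circuit outputs 1. A random test fails under $x$ with probability at most $\varepsilon=(2r+3)/k^2$.

We can read up to $k$ variables adaptively. If the labels seen so far form the cell $\alpha$, the next variable extends it to $\beta$ with probability $x(\beta)/x(\alpha)$. Let $\mathcal E$ be an event on a fixed set of variables. By the marginalization constraints, its conditional probability $x(\mathcal E\mid\alpha)$ is a martingale, as long as its variables and those read number at most $k$ in total. Under the same size condition we obtain a union bound:

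> (U) If an event is chosen adaptively from a fixed list and its variables are then read, it occurs with probability at most the sum of $x(\mathcal E)$ over the list.

Indeed, its conditional probability is at most $\sum_{\mathcal E}x(\mathcal E\mid\alpha)$, and this sum has expectation $\sum_{\mathcal E}x(\mathcal E)$.

Draw $u\in\mathbb F^r$, $\tau\in\mathbb F\setminus\{0\}$ and one $q_w\in\mathcal Q$ for each word, independently and uniformly. To *decode* $w$, read the six variables $q_w+\lambda P_w$ and evaluate the right side of (15) with $A$ in place of $E$. Call a decoded value *right* if it equals the corresponding starred quantity, and *wrong* otherwise.

Decode the search word for $u$ and $[0,s]$. Move to the first of its $b$ subintervals whose upper endpoint has a wrong value, or to the last subinterval if there is none. Repeat until an interval $[t-1,t]$ is reached, which takes $r$ search words. Decode the wire word $t$. If $t$ is a gate, then for each $i\in\{t',t''\}$ also decode the wire word $i$ and the line word $(t-1,i,(u-i)/\tau)$. This procedure decodes at most $r+5$ words, all distinct. For fixed $u$ and $\tau$, the value of $t$ determines which words they are.

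Consider the following relations among the decoded values. There are at most $2r+6$ of them.

1. The first search word has value zero at $0$. Each later search word agrees with its predecessor at both of its endpoints.
2. The values at $t$ and $t-1$ in the last search word differ by $\chi_t(u)$ times the value of wire $t$.
3. Each line polynomial takes the value of wire $i$ at $0$. At $\tau$, it takes the last search word's value for $t-1$.
4. Wire $t$ equals its constant, or equals one minus the product of wires $t'$ and $t''$. If $t=s$, it also equals 1.

Call a decoded line polynomial *deceptive* if it differs from the starred polynomial but agrees with it at $\tau$.

Suppose all the relations hold and no line is deceptive. By relation 1 and induction along the search, the value at $t-1$ is right, and either the value at $t$ is wrong or $t=s$. By relation 3, each line polynomial is right at $\tau$, hence right everywhere, so the inputs of wire $t$ are right. By relation 4, wire $t$ is right. By relation 2, the search value at $t$ is right. Therefore $t=s$, and relation 4 gives $\sigma_s^*=1$. It remains to show that this situation has positive probability.

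*Step 5: deceptive lines are rare.* Fix $t$ and $i\in\{t',t''\}$. The direction $v=(u-i)/\tau$ is uniform and independent of $\tau$. The starred polynomial and the distribution of the decoded one under $x$ depend only on $v$ and the corresponding $q_w$. So this line is deceptive with probability at most $rb/(|\mathbb F|-1)$. Apply (U) with all random draws fixed, and then average over the draws. The procedure meets a deceptive line with probability at most $2srb/(|\mathbb F|-1)$.

*Step 6: each relation usually holds.* Draw a further uniform $q^\circ\in\mathcal Q$ and $\xi\in\mathbb F^{2r}$. Call $(A(q),A(q)_0A(q')_0)$ the *claim* of the pair $(q,q')$.

Each relation says that a linear combination of the coordinates of at most 42 claims equals a constant. A linear relation involves at most two words, and uses the pairs $(q,q^\circ)$ for the variables $q$ that decode them. The gate relation uses six such pairs for wire $t$. It also uses the 36 pairs $(q,q')$ in which $q$ decodes $t'$ and $q'$ decodes $t''$. By (15) and the definitions of the words, the same linear combination of the maps $C_{q,q'}$ is identically equal to that constant.

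To bound the failure probability of one relation, continue the procedure by reading the tests $(q,q',\xi)$ of its pairs. The number of variables read is at most

$$6(r+5)+42\cdot2r+2=90r+32\le k.$$

Each of these tests fails with probability at most $\varepsilon$. To see this, draw $q_w$ only when word $w$ is decoded, and draw $q^\circ$ and $\xi$ last. The three entries of the triple come from three different draws, and each is uniform given the past when it is drawn. Between draws, the conditional failure probability of every fixed test is a martingale. The failure probability of the drawn test therefore equals the initial average over all tests.

Suppose all these tests pass and the relation fails. Let $\bar G_h$ be the relation's linear combination of the polynomials $G_h$. The first three checks give $\sum_{\zeta\in I}\bar G_1(\zeta)\ne0$. The combination of the $\tilde c_{q,q'}$ is the zero polynomial, so the last check gives $\bar G_{2r}(\xi_{2r})=0$. The intermediate checks then force

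$$\bar G_h\ne0\quad\text{and}\quad\bar G_h(\xi_h)=0\qquad\text{for some }h.\tag{16}$$

Fix $t$ and all random draws other than $\xi$. The variables holding $\bar G_h$ do not depend on $\xi_h$. So the probability of (16) under $x$, averaged over $\xi$, is at most $2r\cdot2b/|\mathbb F|$. Applying (U) over the $s$ values of $t$, the relation fails with probability at most $42\varepsilon+4srb/|\mathbb F|$.

Altogether, a relation fails or a line is deceptive with probability at most

$$\frac{42(2r+3)(2r+6)}{k^2}+O\Big(\frac{r^2sb}{|\mathbb F|}\Big)\le\frac{1680}{122^2}+O\Big(\frac{r^2}s\Big)<1.$$

By Step 4, the circuit outputs 1. ∎

**Proof of Corollary 6.2.** Compose the approximation algorithm with the reduction, recomputing bits of the MRF whenever they are needed. This evaluates circuits of size $s$ in space $s^{O((e(k)+1)/k)}$. If $\liminf_ke(k)/k=0$, circuit evaluation therefore lies in $\mathrm{SPACE}(s^\gamma)$ for every $\gamma>0$. Circuit evaluation is P-complete under logarithmic-space reductions, so the same holds for all of P.

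A parallel algorithm of depth $d$, with binary rational operations on inputs of $O(\log N)$ bits, produces numerators and denominators of $2^{O(d)}\log N$ bits. It can be simulated in uniform Boolean depth $\mathrm{poly}(d,\log N)$, and hence in that much space (Borodin, 1977). The claim for depth follows. ∎
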